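# Recovering the mean of a smooth random field from the locations of its peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuroimaging studies typically publish only the coordinates of the local maxima that exceed a threshold, and meta-analyses must work from these lists. In this work we show that the coordinates determine the entire mean image. For a signal in smooth Gaussian noise with a known, possibly non-stationary covariance, the intensity of the reported peaks is a nonlinear elliptic operator applied to the signal, and this operator can be inverted. In dimension $D\le 3$ the peak locations from $n$ studies, without their heights, recover the signal at the rate $n^{-1/2}$, which is the rate obtained by averaging the complete images. This holds at every fixed threshold and signal-to-noise ratio. We prove central limit theorems and derive simultaneous confidence bands for the signal and confidence regions for its peaks. Lower bounds show that the restriction $D\le3$ cannot be dropped, and that for $D\ge2$ the true peaks cannot in general be located at the rate $n^{-1/2}$.

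*Keywords: Random fields, local maxima, coordinate-based meta-analysis, Kac–Rice formula, maximum principle.*

## 1 Introduction

The published record of a brain imaging study is usually a table of peak coordinates. Coordinate-based meta-analysis, which pools these tables, is for that reason the main way of combining studies (Samartsidis et al., 2017). It is known empirically to lose much of the information in the images (Salimi-Khorshidi et al., 2009). This raises the question of whether the underlying signal, or even the positions of its peaks, can be learned from coordinates at all.

Existing methods smooth the reported points (Eickhoff et al., 2012), fit point process models to them (Kang et al., 2011), or impute images by placing kernels at them (Radua et al., 2012). To our knowledge none has been shown to be consistent for the signal. Motivated by meta-analysis, Davenport, Nichols and Schwartzman (2022) obtained confidence regions for the peaks of the signal, and Green and Taylor (2025) extended such regions to peaks that have passed a threshold. Both constructions use the Hessian of the observed field. Both also let the curvature of the signal grow relative to the noise, so that observed peaks can be matched with true ones. In a meta-analysis the Hessians are unavailable, and it is the number of studies that grows while each study stays noisy.

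In this work we treat that regime. We assume that the law of the noise is known and, if the search region has a boundary, that the signal is known outside it (for instance, that it is zero there). We prove that the distribution of the reported locations identifies the signal in every dimension (Theorem 3.1). For $D\le3$ we estimate the whole signal at the rate $n^{-1/2}$, in $L^2$ and uniformly (Theorems 3.4 and 4.2). This includes its troughs and the parts that lie below the threshold. We then give confidence regions for its peaks and simultaneous bands for its values (Theorems 4.3 and 4.4). No shape is imposed on the signal, and any proportion of the reported peaks may be due to noise. Theorem 5.1 shows that three is the largest dimension for which the parametric rate holds in this generality.

Our approach is to read the Kac–Rice formula as a differential equation for the signal. Raising the signal at a point, or making it more concave there, makes a reported peak more likely. The equation is therefore elliptic and obeys a maximum principle. Solving it gains two derivatives, and two derivatives turn a point mass into a square integrable function exactly when $D\le3$.

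Several ingredients have precedents. The forward problem of computing the peak intensity from the mean is studied by Cheng, Yu and Cao (2026), among others. In cosmology, Desjacques (2008), building on Bardeen et al. (1986), found that the abundance of peaks responds to both a background field and its second derivatives. Our comparison argument is a continuous analogue of one used to invert choice probabilities in econometrics (Berry, Gandhi and Haile, 2013). Parametric rates for smooth functionals of a density estimate are classical (Bickel and Ritov, 2003). The closest work technically is that of Manole et al. (2023), who linearize a Monge–Ampère equation on the torus to prove central limit theorems (CLTs) for optimal transport maps.

Short proofs are given in the text and the remaining ones in the appendices.

## 2 Model Set-up and Assumptions

### 2.1 Notation

Let $\mathbb T=\mathbb R^D/\mathbb Z^D$, with distance $|s-t|$, and let the search region $S\subseteq\mathbb T$ be open and non-empty. Remark 1 explains how this covers bounded domains in $\mathbb R^D$. For $i=1,\dots,n$ let
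$$Y_i=\mu+\epsilon_i ,$$
where the $\epsilon_i$ are independent copies of a random field $\epsilon$. Here $Y_i$ represents the group average in study $i$, so $\epsilon_i$ contains both sampling error and any between-study effect. If the images are divided by a known standard deviation then $\mu$ is Cohen's $d$.

**Definition 2.1.** Fix a threshold $u\in\mathbb R$. A point $t\in S$ is a **reported peak** of $Y_i$ if $\nabla Y_i(t)=0$, $\nabla^2Y_i(t)\prec0$ and $Y_i(t)>u$. We write $\mathcal P_i$ for the set of reported peaks and $M_i$ for their number. The data are the sets $\mathcal P_1,\dots,\mathcal P_n$, some of which may be empty.

The jet of a function $f$ is $\mathrm jf=(f,\nabla f,\nabla^2f)$. It takes values in $\mathbb R\times\mathbb R^D\times\mathrm{Sym}_D$, where $\mathrm{Sym}_D$ is the space of symmetric matrices. For $k\in\mathbb Z^D$ let $\mathcal Ff(k)$ be the Fourier coefficient of a function or distribution $f$, and put $\langle k\rangle=(1+|k|^2)^{1/2}$. The Sobolev space $H^m$ has norm
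$$\|f\|_{H^m}^2=\sum_k\langle k\rangle^{2m}|\mathcal Ff(k)|^2,$$
and $\Pi_J$ is the projection onto the frequencies $|k|\le J$. Hölder spaces are written $C^{m,\gamma}$. Constants $C$ never depend on $n$, and depend on $\mu$ only through the stated bound on its derivatives.

### 2.2 Assumptions on the Noise and the Signal

**Assumption 1.** The field $\epsilon$ is a centred Gaussian field on $\mathbb T$ with known covariance and $C^\infty$ paths, such that

a. $\mathrm j\epsilon(s)$ is non-degenerate for every $s$;

b. $(\nabla\epsilon(s),\nabla\epsilon(t))$ is non-degenerate for all $s\ne t$.

Neither stationarity nor constant variance is required.

**Assumption 2.** The signal $\mu$ is $C^4$, and $\mathrm j\mu=\mathrm j\mu_0$ on $\mathbb T\setminus S$ for a known $\mu_0\in C^\infty(\mathbb T)$.

The second condition is vacuous if $S=\mathbb T$. With $\mu_0=0$ it allows any signal supported in $S$. For $m\ge4$ we write $\mathcal M_m(R)$ for the set of signals satisfying Assumption 2 with $\|\mu\|_{C^m}\le R$.

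**Remark 1.** Suppose that $S\subset\mathbb R^D$ is bounded and that the noise is defined, and satisfies Assumption 1, only on a neighbourhood of $\bar S$. Rescale so that a smaller neighbourhood fits inside $\mathbb T$, and replace $\epsilon$ by $\chi_1\epsilon+\chi_2\epsilon'$. Here $\chi_1$ is a smooth cutoff equal to one near $\bar S$, the smooth function $\chi_2$ vanishes exactly on $\bar S$, and $\epsilon'$ is an independent Fourier series whose coefficients are independent Gaussians with positive, rapidly decreasing variances. The new field satisfies Assumption 1 on $\mathbb T$ and produces the same data.

### 2.3 The Peak Intensity

Let $\phi_s$ be the density of $\mathrm j\epsilon(s)$, and put $\det_+P=1[P\succ0]\det P$. Define
$$\rho(s,z,p,Q)=\int_{u-z}^\infty\int_{\mathrm{Sym}_D}{\det}_+(-Q-X)\,\phi_s(y,-p,X)\,dX\,dy, \tag{1}$$
and for $\nu\in C^2(\mathbb T)$ let $\lambda_\nu(s)=\rho(s,\mathrm j\nu(s))$. The Kac–Rice formula (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4 and Proposition 6.5) says that the reported peaks have intensity $\lambda_\mu$. That is, $\mathbb E\sum_{t\in\mathcal P_1}g(t)=\int_Sg\lambda_\mu$ for measurable $g\ge0$. By Assumption 2 the observable measures
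$$\Xi_i=\sum_{t\in\mathcal P_i}\delta_t+1_{\mathbb T\setminus S}\,\lambda_{\mu_0}(s)\,ds$$
therefore have mean $\lambda_\mu(s)\,ds$ on all of $\mathbb T$. We write $\Xi_i(g)=\int g\,d\Xi_i$ and $\bar\Xi_n=n^{-1}\sum_i\Xi_i$.

The following lemma is the basis of our results.

**Lemma 2.2.** *The function $\rho$ is positive and $C^\infty$. At every point, $\partial_z\rho>0$ and the symmetric matrix $-\partial_Q\rho$ is positive definite.*

*Proof.* Translating $y$ and $X$ moves all of the dependence on $(s,z,p,Q)$ into the Gaussian density, which gives smoothness. The function $\det_+$ is locally Lipschitz. Off a null set its gradient is $1[P\succ0]\,\mathrm{adj}(P)$, which has polynomial growth. Hence
$$\partial_z\rho=\int{\det}_+(-Q-X)\,\phi_s(u-z,-p,X)\,dX,$$
$$-\partial_Q\rho=\int_{u-z}^\infty\int_{Q+X\prec0}\mathrm{adj}(-Q-X)\,\phi_s(y,-p,X)\,dX\,dy .$$
The claims follow because $\phi_s>0$ and the adjugate of a positive definite matrix is positive definite. ∎

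The peaks within a study are dependent. The next proposition, proved in Section A.1, controls this dependence.

**Proposition 2.3.** *Suppose that Assumption 1 holds.*

*(i) For $\mu\in\mathcal M_4(R)$, ordered pairs of distinct reported peaks have an intensity $\lambda^{(2)}(s,t)\le C|s-t|^{2-D}$. For $g\in L^2$,*
$$\operatorname{var}\Xi_1(g)=\int_Sg^2\lambda_\mu+\iint_{S^2}g(s)g(t)\big(\lambda^{(2)}(s,t)-\lambda_\mu(s)\lambda_\mu(t)\big)\,ds\,dt\le C\|g\|_{L^2}^2. \tag{2}$$

*(ii) For every $q\ge1$ there is an $m$ such that $\mathbb EM_1^q$ is bounded over $\mathcal M_m(R)$, for each $R$.*

**Remark 2.** Sections 3 and 4 use the noise only through the Kac–Rice formula, Lemma 2.2 and Proposition 2.3, and these are preserved under finite mixtures. The results therefore also hold when each study draws its sample size, covariance and threshold independently from a known finite distribution. One replaces $\rho$ by its average over that distribution.

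## 3 Identifiability of the signal

Assumption 1 is in force from now on.

### 3.1 A Comparison Principle

**Theorem 3.1.** *Let $D\ge1$ and $\mu,\nu\in C^2(\mathbb T)$. If $\lambda_\mu\le\lambda_\nu$ everywhere then $\mu\le\nu$ everywhere. In particular, if two signals satisfy Assumption 2 and their reported peaks have the same intensity on $S$, then they are equal.*

*Proof.* Suppose that $\mu-\nu$ has a positive maximum, attained at $s$. Then $\mu(s)>\nu(s)$, $\nabla\mu(s)=\nabla\nu(s)$ and $\nabla^2\mu(s)\preceq\nabla^2\nu(s)$. Lemma 2.2 gives $\lambda_\mu(s)>\lambda_\nu(s)$, a contradiction. For the second claim, $\lambda_\mu$ and $\lambda_\nu$ both equal $\lambda_{\mu_0}$ off $S$, so the first claim applies in both directions. ∎

**Remark 3.** The intensity has to be inverted even if only the peaks of $\mu$ are of interest. For stationary noise, $\rho$ does not depend on $s$ and is even in $p$. At a peak $\theta$ of $\mu$ the chain rule then gives
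$$\nabla\lambda_\mu(\theta)=\sum_{j,l}(\partial_Q\rho)_{jl}\,\nabla\partial_j\partial_l\mu(\theta).$$
In one dimension this is non-zero whenever $\mu'''(\theta)\ne0$. So the places where reported peaks are densest are in general not the true peaks, however many studies are pooled.

### 3.2 Stability

The derivative of $\nu\mapsto\lambda_\nu$ is the linear operator
$$L_\nu h=-\operatorname{tr}(a_\nu\nabla^2h)+b_\nu^T\nabla h+c_\nu h, \tag{3}$$
where $a_\nu$, $b_\nu$ and $c_\nu$ are $-\partial_Q\rho$, $\partial_p\rho$ and $\partial_z\rho$ evaluated at $(s,\mathrm j\nu(s))$. We need the following consequence of standard elliptic theory, proved in Section A.2.

**Lemma 3.2.** *Let $L$ have the form (3), with coefficients of $C^2$ norm at most $K$ such that $a\succeq K^{-1}I$ and $c\ge K^{-1}$. Let $0<\gamma<1$. Then $L$ is an isomorphism*
$$C^{2,\gamma}\to C^{0,\gamma},\qquad H^2\to L^2,\qquad L^2\to H^{-2},$$
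*and the norms of these maps and their inverses are bounded in terms of $K$, $D$ and $\gamma$.*

**Theorem 3.3.** *Let $D\ge1$. For all $\mu,\nu\in\mathcal M_4(R)$,*
$$C^{-1}\|\mu-\nu\|_{L^2}\le\|\lambda_\mu-\lambda_\nu\|_{H^{-2}}\le C\|\mu-\nu\|_{L^2}.$$

*Proof.* We have $\lambda_\mu-\lambda_\nu=L(\mu-\nu)$, where $L=\int_0^1L_{\nu+\tau(\mu-\nu)}\,d\tau$. The jets of the functions $\nu+\tau(\mu-\nu)$ are bounded in $C^2$ and take values in a fixed compact set. By Lemma 2.2, $L$ satisfies the conditions of Lemma 3.2 with one value of $K$ for all $\mu$ and $\nu$. ∎

### 3.3 Recovery at the Parametric Rate

When $D\le3$ every finite measure belongs to $H^{-2}$, so the intensity can be fitted directly to the reported points. Let $\tilde\mu_n\in\mathcal M_4(R)$ minimize $\|\lambda_\nu-\bar\Xi_n\|_{H^{-2}}$ over $\nu\in\mathcal M_4(R)$, up to an error of $n^{-1/2}$. By Theorem 3.3 it can be chosen measurably from a countable $L^2$-dense subset.

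**Theorem 3.4.** *Let $D\le3$. For every $n\ge1$,*
$$\sup_{\mu\in\mathcal M_4(R)}\mathbb E\|\tilde\mu_n-\mu\|_{L^2}^2\le\frac Cn .$$

*Proof.* Applying (2) to sines and cosines gives
$$\mathbb E\|\bar\Xi_n-\lambda_\mu\|_{H^{-2}}^2\le\frac Cn\sum_{k\in\mathbb Z^D}\langle k\rangle^{-4},$$
and the sum is finite for $D\le3$. By the definition of $\tilde\mu_n$,
$$\|\lambda_{\tilde\mu_n}-\lambda_\mu\|_{H^{-2}}\le2\|\bar\Xi_n-\lambda_\mu\|_{H^{-2}}+n^{-1/2}.$$
The result follows from Theorem 3.3. ∎

## 4 Confidence Regions

In this section $D\le3$. For inference we use an estimator that needs no prior bound on the signal. Fix $0<\kappa<1/(2D)$, put $J=n^\kappa$, and smooth the reported points to obtain $\hat\lambda_n=\Pi_J\bar\Xi_n$. Let $\hat\mu_n$ be the $C^2$ solution of
$$\rho\big(s,\hat\mu_n(s),\nabla\hat\mu_n(s),\nabla^2\hat\mu_n(s)\big)=\hat\lambda_n(s),\qquad s\in\mathbb T. \tag{4}$$
By Theorem 3.1 there is at most one solution. If there is none we set $\hat\mu_n=\mu_0$. We assume throughout the section that $\mu\in\mathcal M_{m_0}(R)$ for some $R$, where the integer $m_0=m_0(D,\kappa)$ is specified in Appendix B. Every $C^\infty$ signal satisfying Assumption 2 qualifies.

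### 4.1 Mean

Put $F_i=\Pi_J(\Xi_i-\lambda_\mu)$ and $U_i=L_\mu^{-1}F_i$. These are i.i.d. centred fields, and the following lemma, proved in Section B.1, shows that the estimation error behaves like their average.

**Lemma 4.1.** *With probability tending to one, equation (4) has a solution. For some $\gamma\in(0,1)$,*
$$\|\hat\mu_n-\mu\|_{C^{2,\gamma}}=o_P(n^{-1/4}),\qquad\Big\|\hat\mu_n-\mu-\frac1n\sum_{i=1}^nU_i\Big\|_{C^{2,\gamma}}=o_P(n^{-1/2}).$$
*Moreover, for all $g\in L^2$,*
$$\mathbb E\Big|n^{-1/2}\sum_{i=1}^n\int gF_i\Big|^8\le C\|g\|_{L^2}^8. \tag{5}$$
*These statements hold uniformly over $\mathcal M_{m_0}(R)$.*

For $D\le3$ the space $H^2$ embeds in $C^{0,1/2}$. By Lemma 3.2 there are therefore functions $g_x\in L^2$ with $(L_\mu^{-1}f)(x)=\int g_xf$ for all $f\in L^2$, and
$$\|g_x\|_{L^2}\le C,\qquad\|g_x-g_{x'}\|_{L^2}\le C|x-x'|^{1/2}. \tag{6}$$

**Theorem 4.2.** *As $n\to\infty$,*
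$$\sqrt n\,(\hat\mu_n-\mu)\overset d\longrightarrow\mathbb G\quad\text{in }C(\mathbb T),$$
*where $\mathbb G$ is a centred Gaussian field with covariance $\operatorname{cov}(\Xi_1(g_x),\Xi_1(g_{x'}))$. In addition, $\sqrt n\,\|\hat\mu_n-\mu\|_\infty$ is bounded in probability uniformly over $\mathcal M_{m_0}(R)$.*

*Proof.* By Lemma 4.1 it suffices to treat
$$Z_n(x)=n^{-1/2}\sum_iU_i(x)=n^{-1/2}\sum_i(\Xi_i-\lambda_\mu)(\Pi_Jg_x).$$
By (2), removing $\Pi_J$ changes $Z_n(x)$ by a centred term of variance at most $C\|\Pi_Jg_x-g_x\|^2_{L^2}\to0$. The multivariate CLT then gives convergence of the finite-dimensional distributions. By (5) and (6),
$$\mathbb E|Z_n(x)|^8\le C,\qquad\mathbb E|Z_n(x)-Z_n(x')|^8\le C|x-x'|^4 .$$
Since $4>D$, Kolmogorov's criterion gives tightness and a uniform bound on $\mathbb E\|Z_n\|_\infty$. ∎

**Remark 4.** To first order, each reported peak contributes a copy of the Green's function $g_x$. If $\mu=0$ and the law of the noise jet is isotropic and the same at all points, then $L_\mu=c-a\Delta$ for constants $a,c>0$. In three dimensions the kernel attached to a peak is then the periodization of $e^{-r\sqrt{c/a}}/(4\pi ar)$, where $r$ is the distance from the peak.

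### 4.2 Peak Location

Let $\theta\in S$ be a non-degenerate local maximum of $\mu$. Following Davenport et al. (2022), take a closed ball $B\subset S$ about $\theta$ on which $\theta$ is the only maximizer, and let $\hat\theta_n$ maximize $\hat\mu_n$ over $B$. For a matrix $a\succ0$ put
$$V_J(a)=\sum_{|k|\le J}\frac{4\pi^2\,kk^T}{(1+4\pi^2k^Tak)^2}.$$
Its eigenvalues are of exact order $v_J$, where $v_J=\log J$ if $D=2$ and $v_J=J$ if $D=3$. Define
$$\hat\Sigma_n=\hat\lambda_n(\hat\theta_n)\,\big(\nabla^2\hat\mu_n(\hat\theta_n)\big)^{-1}\,V_J\big(a_{\hat\mu_n}(\hat\theta_n)\big)\,\big(\nabla^2\hat\mu_n(\hat\theta_n)\big)^{-1}.$$

**Theorem 4.3.** *Let $D\in\{2,3\}$. Then $\hat\theta_n-\theta=O_P(\sqrt{v_J/n})$ and*
$$\sqrt n\,\hat\Sigma_n^{-1/2}(\hat\theta_n-\theta)\overset d\longrightarrow\mathcal N(0,I_D).$$
*For $0<\alpha<1$ the region*
$$\big\{x:\ n(\hat\theta_n-x)^T\hat\Sigma_n^{-1}(\hat\theta_n-x)\le\chi^2_{D,1-\alpha}\big\}$$
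*therefore contains $\theta$ with probability tending to $1-\alpha$.*

*Proof.* By Lemma 4.1, $\hat\mu_n\to\mu$ in $C^2$ in probability, and so $\hat\theta_n\to\theta$. With probability tending to one $\nabla\hat\mu_n(\hat\theta_n)=0$, and expanding about $\theta$ gives
$$\sqrt n\,(\hat\theta_n-\theta)=-\big(\nabla^2\mu(\theta)+o_P(1)\big)^{-1}\Big(n^{-1/2}\sum_i\nabla U_i(\theta)+o_P(1)\Big).$$
In Section B.2 we show that
$$\operatorname{cov}\nabla U_1(\theta)=\lambda_\mu(\theta)V_J(a_\mu(\theta))+o(v_J),\qquad\mathbb E|\nabla U_1(\theta)|^4\le CJ^{2D}v_J^2. \tag{7}$$
Since $J^{2D}/n\to0$, Lyapunov's CLT applies to the sum. The estimates of $\lambda_\mu(\theta)$, $\nabla^2\mu(\theta)$ and $a_\mu(\theta)$ in $\hat\Sigma_n$ are consistent. Replacing $a_\mu(\theta)$ by its estimate changes every term of $V_J$ by a factor $1+o_P(1)$, uniformly in $k$. Slutsky's lemma completes the proof. ∎

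Joint regions for finitely many peaks follow by a Bonferroni correction. When $D=1$ the functional $f\mapsto(L_\mu^{-1}f)'(\theta)$ is bounded on $L^2$, and the same expansion shows that $\sqrt n(\hat\theta_n-\theta)$ has a Gaussian limit.

### 4.3 Monte Carlo Confidence Bands

The covariance of $\mathbb G$ involves the dependence between peaks from the same study, which we capture by reweighting whole studies. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. standard normal variables, independent of the data, and put
$$Z_n^*=L_{\hat\mu_n}^{-1}\Big(n^{-1/2}\sum_{i=1}^n\zeta_i\,\Pi_J(\Xi_i-\bar\Xi_n)\Big).$$
Each draw requires solving one linear equation. Let $\hat\tau_\alpha$ be the $1-\alpha$ quantile of $\|Z_n^*\|_\infty$ given the data. The following result is proved in Section B.3.

**Theorem 4.4.** *For $0<\alpha<1$,*
$$\mathbb P\Big(|\hat\mu_n(s)-\mu(s)|\le\hat\tau_\alpha/\sqrt n\ \text{ for all }s\in\mathbb T\Big)\longrightarrow1-\alpha .$$

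## 5 Lower Bounds

Our point estimators use only the pooled peaks. We now show that the restriction to $D\le3$, and the loss of the parametric rate in Theorem 4.3, cannot be avoided in general by any use of $\mathcal P_1,\dots,\mathcal P_n$.

Let $S$ be the ball of radius $1/4$ about the origin. On $S$ let $\mu_0(s)=-|s|^2/2$, and let $\epsilon$ be a quadratic polynomial whose coefficients form a non-degenerate centred Gaussian vector. By Remark 1 this noise extends to one satisfying Assumption 1. A random quadratic is also the local model behind the Monte Carlo regions of Davenport et al. (2022).

Fix $m\ge4$. Let $\mathcal Q_m$ be the set of signals $\mu_0+h$ with $h\in C_c^\infty(S)$, $\|h\|_{C^m}\le1$ and $-\frac12I\preceq\nabla^2h\preceq\frac12I$. Each of these is strictly concave on $S$ and has a single non-degenerate peak $\theta_\mu\in S$. Put $T_0(\mu)=\mu(0)$ and $T_1(\mu)=\theta_\mu$.

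**Theorem 5.1.** *Let $\ell\in\{0,1\}$ and $D+2\ell\ge4$. Define*
$$r_n=\begin{cases}\sqrt{\log n/n},&D+2\ell=4,\\[2pt] n^{-(m-\ell)/(2m+D-4)},&D+2\ell>4.\end{cases}$$
*There is a $c_0>0$ such that, for all large $n$ and every estimator $\hat T$ based on $\mathcal P_1,\dots,\mathcal P_n$,*
$$\sup_{\mu\in\mathcal Q_m}\mathbb P_\mu\big(|\hat T-T_\ell(\mu)|\ge c_0r_n\big)\ge\tfrac14 .$$

The proof is in Appendix C. In all cases $\sqrt n\,r_n\to\infty$. With $\ell=0$, the uniform conclusion of Theorem 4.2 fails for every estimator when $D\ge4$, however many derivatives are bounded. With $\ell=1$ and $D=2$, the bound matches the rate $\sqrt{\log n/n}$ of Theorem 4.3. With $\ell=1$ and $D=3$, it shows that a power of $n$ must be lost.

## 6 Discussion

We have shown that reducing images to thresholded peak coordinates preserves the identifiability of the signal and, in up to three dimensions, the rate $n^{-1/2}$ at which it can be estimated. In two and three dimensions the coordinates give the values of the signal at a faster rate than the positions of its peaks. This is because locating a peak requires the gradient of the signal, which uses up one of the two derivatives gained by the inversion.

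Equal rates do not imply equal precision. Where the signal is steep or far below the threshold, peaks are rare, the coefficients of $L_\mu$ are small, and the variance of $\mathbb G$ can be very large. Our results are thus compatible with the losses observed by Salimi-Khorshidi et al. (2009). We have not studied numerically how many studies are needed for the coverage to be accurate. The lower bounds are proved for one family of noise fields, and we do not know whether they hold for every noise of full support.

The model assumes that all peaks above the threshold are reported and that studies without any peaks are counted. Reporting one peak per cluster is not a local rule and is not covered. We also require the law of the noise, although the estimators depend on it only through the covariance of the jet at each point. Finally, we have treated mean and $z$-statistic images. For a $t$-statistic with few degrees of freedom the noise is not additive, and the proof that $\partial_z\rho>0$ does not apply. Whether a comparison principle holds in that setting is left open.

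## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 2.3

For centred fields, results of this kind are known. See Azaïs and Delmas (2022) for the pair intensity in the isotropic case, and Gass and Stecconi (2024), who also rely on Bézout's theorem, for the moments. We give direct proofs that are uniform in the mean. We drop the index $i$, and recall that every $C^m$ norm of $\epsilon$ has finite moments of all orders by Fernique's theorem.

**Part (i).** By the two-point Kac–Rice formula (Azaïs and Wschebor, 2009, Theorem 6.3), pairs of distinct critical points have intensity
$$\mathbb E\big[\,|\det\nabla^2Y(s)\det\nabla^2Y(t)|\ \big|\ \nabla Y(s)=\nabla Y(t)=0\big]\,p_{s,t}(0,0),$$
where $p_{s,t}$ is the density of $(\nabla Y(s),\nabla Y(t))$. Reported peaks are critical points, so $\lambda^{(2)}$ exists and is bounded by this expression.

Write $t=s+r\omega$ with $r=|s-t|$ and $|\omega|=1$, and let
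$$V=\Big(\nabla Y(s),\ \frac{\nabla Y(t)-\nabla Y(s)}r\Big).$$
The covariance of $V$ extends continuously to $r=0$, where it is that of $(\nabla\epsilon(s),\nabla^2\epsilon(s)\omega)$. By Assumption 1 and compactness it is uniformly non-degenerate, so $p_{s,t}\le Cr^{-D}$. Given $V=0$, the field $Y$ has the law of $Y-\operatorname{cov}(Y,V)\operatorname{cov}(V)^{-1}V$. Hence each conditional moment of $\|Y\|_{C^3}$ is bounded uniformly in $s$ and $t$.

For a function $f$ put
$$W_f(s,t)=\nabla^2f(s)\,\omega-\frac{\nabla f(t)-\nabla f(s)}r .$$
When $V=0$ we have $\nabla^2Y(s)\omega=W_Y(s,t)$, and so $|\det\nabla^2Y(s)|\le C|W_Y(s,t)|\,\|Y\|_{C^2}^{D-1}$. The same holds with $s$ and $t$ exchanged. Therefore
$$\lambda^{(2)}(s,t)\le Cr^{-D}\,\mathbb E\big[\,|W_Y(s,t)|\,|W_Y(t,s)|\,\|Y\|_{C^2}^{2D-2}\ \big|\ V=0\big]. \tag{8}$$
Since $|W_Y|\le Cr\|Y\|_{C^3}$, this is at most $Cr^{2-D}$. The identity in (2) follows by separating the diagonal terms in the square of the sum. The inequality follows from $2|g(s)g(t)|\le g(s)^2+g(t)^2$ and the integrability of $|s-t|^{2-D}$ in $t$.

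**Part (ii).** Let $\eta$ be the minimum of $1$ and all eigenvalues of $-\nabla^2Y$ at reported peaks. By the Kac–Rice formula, the expected number of peaks with an eigenvalue below $\tau\le1$ is at most $C\tau$. Thus $\mathbb P(\eta<\tau)\le C\tau$ and $\mathbb E\eta^{-1/2}\le C$.

Fix $m\ge5$, and put $A=1+\|Y\|_{C^m}$ and $r=c_1\eta/A$ for a small constant $c_1$. For each reported peak $t$ we have $\nabla^2Y\preceq-\frac\eta2I$ on the ball $B_{2r}(t)$. The balls $B_r(t)$ are therefore disjoint, and $Y\le Y(t)-\eta r^2/4$ on the boundary of $B_r(t)$. Suppose that a function and its Hessian are within $\eta r^2/10$ of those of $Y$ on the closure of $B_r(t)$. Then that function has a non-degenerate local maximum in $B_r(t)$.

Cover $\mathbb T$ by at most $C\delta^{-D}$ balls of radius $\delta=c_2(\eta/A)^{3/(m-2)}$. On each concentric ball of radius $\delta+r$, the Taylor polynomial of $Y$ of degree $m-1$ has $C^2$ error at most $CA(\delta+r)^{m-2}$. This is below $\eta r^2/10$ if first $c_1$ and then $c_2$ is chosen small enough. By Bézout's theorem the polynomial has at most $(m-2)^D$ non-degenerate critical points, so each ball of the cover contains at most that many reported peaks. Hence
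$$M\le C(A/\eta)^{3D/(m-2)}.$$
Choosing $m$ with $3Dq/(m-2)\le1/4$ and applying the Cauchy–Schwarz inequality gives the claim. ∎

### A.2 Proof of Lemma 3.2

We use the a priori estimates
$$\|w\|_{C^{2,\gamma}}\le C(\|Lw\|_{C^{0,\gamma}}+\|w\|_\infty),\qquad\|w\|_{H^2}\le C(\|Lw\|_{L^2}+\|w\|_{L^2}) \tag{9}$$
(Gilbarg and Trudinger, 2001, Theorems 6.2 and 9.11, applied to periodic functions). The second also holds for the formal adjoint $L^*$, which has the same principal part and bounded lower order coefficients. We also use the method of continuity (their Theorem 5.2): if the operators on a line segment are uniformly bounded below and one of them is onto, then all are. Taking $K\ge1$, the segment from $1-\Delta$ to $L$ satisfies our hypotheses uniformly, so it is enough to prove lower bounds.

Evaluating $Lw$ at a positive maximum or negative minimum of $w$ shows that $\|w\|_\infty\le K\|Lw\|_\infty$. With (9) this gives the first isomorphism.

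Next let $g\in H^2$, let $f$ be smooth and put $w=L^{-1}f$. Then
$$\Big|\int gf\Big|=\Big|\int wL^*g\Big|\le K\|f\|_\infty\|L^*g\|_{L^1},$$
so $\|g\|_{L^1}\le K\|L^*g\|_{L^2}$. Splitting the Fourier series at a frequency $N\ge1$ gives
$$\|g\|_{L^2}\le CN^{D/2}\|g\|_{L^1}+N^{-2}\|g\|_{H^2}.$$
Inserting this in (9) for $L^*$ and taking $N$ large yields $\|g\|_{H^2}\le C\|L^*g\|_{L^2}$. So $L^*:H^2\to L^2$ is an isomorphism, and by duality so is $L:L^2\to H^{-2}$. In particular $\|w\|_{L^2}\le C\|Lw\|_{L^2}$ for $w\in H^2$, and (9) gives the remaining isomorphism. ∎

## B Proofs for Section 4

Since $\kappa D<1/2$, we may fix $\gamma\in(0,1)$ and $q\ge8$ with
$$\kappa(D/2+\gamma+D/q)<1/4 .$$
We take $m_0\ge9$ large enough that Proposition 2.3(ii) holds for this $q$ and that $\kappa(m_0-D-3)>1/2$. We write $L=L_\mu$, with coefficients $a,b,c$.

### B.1 Proof of Lemma 4.1

For $g\in L^2$ the variable $\int gF_i=(\Xi_i-\lambda_\mu)(\Pi_Jg)$ is centred and has variance at most $C\|g\|_{L^2}^2$. Since $\|\Pi_Jg\|_\infty\le CJ^{D/2}\|g\|_{L^2}$, it also satisfies
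$$\Big|\int gF_i\Big|\le C(M_i+1)J^{D/2}\|g\|_{L^2}. \tag{10}$$
Rosenthal's inequality for sums of independent variables now gives
$$\mathbb E\Big|n^{-1/2}\sum_i\int gF_i\Big|^q\le C\|g\|_{L^2}^q\big(1+n^{1-q/2}J^{Dq/2}\big)\le C\|g\|_{L^2}^q, \tag{11}$$
because $J^D\le\sqrt n$. This implies (5).

Let $\bar F=n^{-1}\sum_iF_i$. Taking $g=\Pi_J\delta_s$ in (11) and integrating over $s$ gives $\|\bar F\|_{L^q}=O_P(n^{-1/2}J^{D/2})$. By the inequalities of Bernstein and Nikolskii, a trigonometric polynomial $f$ of degree at most $J$ satisfies $\|f\|_{C^{0,\gamma}}\le CJ^{\gamma+D/q}\|f\|_{L^q}$. Hence
$$\|\bar F\|_{C^{0,\gamma}}=o_P(n^{-1/4}). \tag{12}$$
As $\lambda_\mu\in C^{m_0-2}$, summing its Fourier tail gives
$$\|\Pi_J\lambda_\mu-\lambda_\mu\|_{C^1}\le CJ^{D+3-m_0}=o(n^{-1/2}).$$
Thus $f_n:=\hat\lambda_n-\lambda_\mu=\bar F+o(n^{-1/2})$ in $C^{0,\gamma}$.

Put $\mathcal R(h)=\lambda_{\mu+h}-\lambda_\mu-Lh$. The space $C^{0,\gamma}$ is a Banach algebra, and composition with a smooth function is Lipschitz on its bounded sets. For $h$ in the unit ball of $C^{2,\gamma}$ we therefore have
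$$\|L_{\mu+h}-L\|_{C^{2,\gamma}\to C^{0,\gamma}}\le C\|h\|_{C^{2,\gamma}}. \tag{13}$$
Integrating along the segment between two such functions gives
$$\|\mathcal R(h)-\mathcal R(h')\|_{C^{0,\gamma}}\le C\big(\|h\|_{C^{2,\gamma}}+\|h'\|_{C^{2,\gamma}}\big)\|h-h'\|_{C^{2,\gamma}} .$$
Once $\|f_n\|_{C^{0,\gamma}}$ is below a fixed constant, the map $h\mapsto L^{-1}(f_n-\mathcal R(h))$ is thus a contraction of the ball of radius $2\|L^{-1}\|\,\|f_n\|_{C^{0,\gamma}}$ in $C^{2,\gamma}$. For its fixed point $h$, the function $\mu+h$ solves (4), and so equals $\hat\mu_n$ by Theorem 3.1. Finally,
$$\|h-L^{-1}f_n\|_{C^{2,\gamma}}\le C\|f_n\|^2_{C^{0,\gamma}}=o_P(n^{-1/2}).$$
All of the constants are uniform over $\mathcal M_{m_0}(R)$. ∎

### B.2 Continuation of the proof of Theorem 4.3

We prove (7). Translate so that $\theta=0$, and put $a_0=a(0)$ and $L_0=1-\operatorname{tr}(a_0\nabla^2)$. Let $\psi$ be the $\mathbb R^D$-valued distribution with
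$$\mathcal F\psi(k)=\frac{-2\pi\mathrm i\,k}{1+4\pi^2k^Ta_0k}.$$
Since $D\le3$ we have $\psi\in H^{-1}$, and $\nabla w(0)=\langle\psi,L_0w\rangle$ for $w\in H^3$. The mean value theorem and the inequality $\langle k\rangle\le\sqrt2\,\langle k-l\rangle\langle l\rangle$ give
$$|\mathcal F\psi(k-l)-\mathcal F\psi(k)|\le C\langle l\rangle^3\langle k\rangle^{-2}. \tag{14}$$

*i) Freezing the coefficients.* Entry by entry, the product $(a-a_0)\psi$ has Fourier coefficients
$$\sum_l\mathcal Fa(l)\big(\mathcal F\psi(k-l)-\mathcal F\psi(k)\big).$$
These are $O(\langle k\rangle^{-2})$ by (14), because $a\in C^7$. The product is therefore in $L^2$. Now
$$(L_0-L)w=\operatorname{tr}\big((a-a_0)\nabla^2w\big)-b^T\nabla w+(1-c)w,$$
and the last two terms have $H^1$ norm at most $C\|w\|_{H^2}$. It follows that
$$|\langle\psi,(L_0-L)w\rangle|\le C\|w\|_{H^2}\le C\|Lw\|_{L^2}.$$
By the Riesz representation theorem there is a $\psi_1\in L^2$ such that $\nabla w(0)=\langle\psi+\psi_1,Lw\rangle$ for all $w\in H^3$. Elliptic regularity gives $U_1\in H^3$, and $F_1=\Pi_JF_1$, so
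$$\nabla U_1(0)=\int(\Pi_J\psi+\psi_1)F_1 .$$
Fix a unit vector $\omega$ and put $f_J=\omega^T\Pi_J\psi$. By Parseval's identity, $\|f_J\|_{L^2}^2=\omega^TV_J(a_0)\omega$. The fourth moment bound in (7) now follows from (10). The term involving $\psi_1$ has variance $O(1)$, so it remains to show that
$$\operatorname{var}\Xi_1(f_J)=\lambda_\mu(0)\|f_J\|_{L^2}^2+o(v_J). \tag{15}$$

*ii) Concentration at the peak.* The Fourier coefficients of $(1-e^{2\pi\mathrm is_j})f_J(s)$ are differences of neighbouring coefficients of $f_J$. When both frequencies have norm at most $J$, the difference is $O(\langle k\rangle^{-2})$ by (14). There are $O(J^{D-1})$ other non-zero differences, and each is $O(1/J)$. As $D\le3$, the squares have a bounded sum. Summing over $j$ gives $\int|s|^2f_J(s)^2\,ds\le C$.

*iii) The variance.* Take $\delta>0$ with $B_\delta(0)\subset S$, and write $f_J=f'+f''$, where $f'$ is the restriction of $f_J$ to $B_\delta(0)$. By step ii), $\|f''\|^2_{L^2}\le C\delta^{-2}$, so $\operatorname{var}\Xi_1(f'')\le C\delta^{-2}$. For $s\in B_\delta(0)$, Proposition 2.3(i) gives
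$$\int_{B_\delta(0)}\big(\lambda^{(2)}(s,t)+\lambda_\mu(s)\lambda_\mu(t)\big)\,dt\le C\delta^2 .$$
By (2) and the smoothness of $\lambda_\mu$, we obtain $\operatorname{var}\Xi_1(f')=(\lambda_\mu(0)+O(\delta))\|f'\|_{L^2}^2$. Since $v_J\to\infty$, letting $J\to\infty$ and then $\delta\to0$ proves (15). ∎

### B.3 Proof of Theorem 4.4

We first show that the distribution function $G$ of $\|\mathbb G\|_\infty$ is continuous. The functions $g_x$ span a dense subspace of $L^2$, because $L^{-1}$ is injective. If $\mathbb G$ were zero, (2) would then give $\operatorname{var}\Xi_1(g)=0$ for every $g\in L^2$. This is impossible, since the number of reported peaks in a small ball is an integer with mean in $(0,1)$. So $G(0)=0$. On $(0,\infty)$ the function $G$ is positive and log-concave, as it is for any centred Gaussian element of a separable Banach space, and hence it is continuous.

The bounds (11) and (12) hold, with the same proofs, when $F_i$ is replaced by $\zeta_iF_i$. Writing $\bar\zeta$ for the mean of the multipliers, the field
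$$n^{-1/2}\sum_i\zeta_i\Pi_J(\Xi_i-\bar\Xi_n)=n^{-1/2}\sum_i\zeta_iF_i-\bar\zeta\sqrt n\,\bar F$$
therefore has $C^{0,\gamma}$ norm $o_P(n^{1/4})$. By (13), Lemma 4.1 and a Neumann series, $L_{\hat\mu_n}$ is invertible with probability tending to one, and $\|L_{\hat\mu_n}^{-1}-L^{-1}\|=o_P(n^{-1/4})$. As $\bar\zeta Z_n=o_P(1)$, we obtain
$$Z_n^*=n^{-1/2}\sum_i\zeta_iU_i+o_P(1)\quad\text{in }C(\mathbb T).$$

We conclude with a device of Hoeffding (1952). Construct two versions of $Z_n^*$ from the same data and independent multipliers. Their leading terms are uncorrelated, so the proof of Theorem 4.2 shows that they converge jointly to two independent copies of $\mathbb G$. Let $\hat G_n$ be the conditional distribution function of $\|Z_n^*\|_\infty$. Then $\mathbb E\hat G_n(x)\to G(x)$ and $\mathbb E\hat G_n(x)^2\to G(x)^2$ for every $x$. Since $G$ is continuous, $\hat G_n\to G$ uniformly in probability, and hence $G(\hat\tau_\alpha)\to1-\alpha$ in probability. By Theorem 4.2, $G(\sqrt n\|\hat\mu_n-\mu\|_\infty)$ converges in distribution to a uniform variable. The result follows from the monotonicity of $G$. ∎

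## C Proof of Theorem 5.1

Let $P_h$ be the law of $\mathcal P_1$ under the signal $\mu_0+h\in\mathcal Q_m$, and let $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We bound this distance for the entire point pattern and then apply the two-point method.

*i) Reduction to one peak.* Put $\beta=\mathbb E_h[M_1(M_1-1)]$, which is bounded by Proposition 2.3(i). Under $P_0$ the field is quadratic on $S$. It therefore has at most one reported peak, and has none with some probability $p_0>0$. On single points $P_0$ has density $\lambda_{\mu_0}$, which is bounded away from zero.

Under $P_h$ let $p_h$ be the probability of no peak and $f_h$ the density on single points. Then $f_h\le\lambda_{\mu_0+h}$, and
$$P_h(M_1\ge2)\le\beta,\qquad\int_S(\lambda_{\mu_0+h}-f_h)=\mathbb E_h\big[M_1\,1[M_1\ge2]\big]\le\beta,$$
$$0\le p_h-1+\int_S\lambda_{\mu_0+h}=\mathbb E_h(M_1-1)_+\le\beta .$$
Also $|\lambda_{\mu_0+h}-\lambda_{\mu_0}|\le C|\mathrm jh|$ pointwise. Splitting according to the number of points gives
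$$\mathsf H^2(P_h,P_0)\le\frac{(p_h-p_0)^2}{p_0}+\int_S\big(\sqrt{f_h}-\sqrt{\lambda_{\mu_0}}\big)^2+\beta\le C\big(\|h\|_{H^2}^2+\beta\big). \tag{16}$$
The quantity $W_f$ of Section A.1 is linear in $f$ and vanishes for quadratics, so $W_Y=W_h$ on $S\times S$. By (8), $\beta\le C\mathcal B(h,h)$, where $\mathcal B$ is the symmetric form
$$\mathcal B(f,g)=\iint_{\mathbb R^D\times\mathbb R^D}|s-t|^{-D}\,|W_f(s,t)|\,|W_g(t,s)|\,ds\,dt .$$

*ii) Perturbations at several scales.* Take a smooth function $\varphi$ supported in the unit ball with $\varphi(0)=\partial_1\varphi(0)=1$, and put $\varphi_j(s)=2^{j(D/2-2)}\varphi(2^js)$. We claim that for $3\le i\le j$,
$$|\langle\varphi_i,\varphi_j\rangle_{H^2}|+\mathcal B(\varphi_i,\varphi_j)\le C2^{-(j-i)D/2}. \tag{17}$$
For the first term, the derivatives of order at most two are $O(2^{iD/2})$ in $L^\infty$ for $\varphi_i$ and $O(2^{-jD/2})$ in $L^1$ for $\varphi_j$.

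For the second term, a change of variables gives $\mathcal B(\varphi_i,\varphi_j)=\mathcal B(\varphi,\varphi_d)$ with $d=j-i$. The integrand vanishes unless $s$ or $t$ lies in $B_{2^{-d}}(0)$. With $r=|s-t|$ we have
$$|W_\varphi(s,t)|\le C\min(r,1),\qquad|W_{\varphi_d}(t,s)|\le C2^{dD/2}.$$
If $r>2$, then one of $s$ and $t$ lies outside the unit ball. The Hessian term in the corresponding factor vanishes, and its bound improves by a factor of $1/r$. The product is thus at most $C2^{dD/2}\min(r,1/r)$, and
$$\mathcal B(\varphi,\varphi_d)\le C\,2^{-dD}\,2^{dD/2}\int_0^\infty\min(r,1/r)\,\frac{dr}r\le C2^{-dD/2}.$$
This proves (17). If $h=\sum_{j\ge3}\eta_j\varphi_j$ is a finite sum with $\mu_0+h\in\mathcal Q_m$, then (16), (17) and $2|\eta_i\eta_j|\le\eta_i^2+\eta_j^2$ give
$$\mathsf H^2(P_h,P_0)\le C\sum_j\eta_j^2. \tag{18}$$

*iii) Choice of the perturbation.* Let $j_n$ be the largest integer with $2^{j_n(2m+D-4)}\le n$. For $3\le j\le j_n$ put
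$$w_j=2^{j(D+2\ell-4)/2},\qquad\eta_j=\delta n^{-1/2}w_j/|w|,$$
where $|w|$ is the Euclidean norm of $(w_3,\dots,w_{j_n})$ and $\delta>0$ is a small constant. Then
$$\|h\|_{C^m}\le C\delta n^{-1/2}2^{j_n(m+D/2-2)}\le C\delta,$$
so $\mu_0+h\in\mathcal Q_m$. By (18), $n\mathsf H^2(P_h,P_0)\le C\delta^2\le1/4$. The laws of the $n$ studies under the two signals are therefore within total variation distance $1/2$ (Tsybakov, 2009, Section 2.4).

On the other hand $\partial_1^\ell h(0)=\delta n^{-1/2}|w|$, which is of exact order $r_n$. For $\ell=0$ this is the difference between the two values of $T_0$. For $\ell=1$ we have $\theta_{\mu_0}=0$, and with $\mu=\mu_0+h$,
$$|\nabla h(0)|=|\nabla\mu(0)-\nabla\mu(\theta_\mu)|\le\tfrac32|\theta_\mu| .$$
In both cases the two values of $T_\ell$ are at least $2c_0r_n$ apart for some $c_0>0$. The events that $\hat T$ lies at distance less than $c_0r_n$ from each of them are disjoint, so the two error probabilities sum to at least $1/2$. ∎
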